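\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,tabularx}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{{\top}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of the Federated van Trees Inequality\\ via Bessel's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai and Li proved scalar and matrix van Trees inequalities for fully interactive federated protocols under clientwise zCDP. We give a shorter, self-contained proof of both, with the same constants and for the same protocols. At a fixed transcript, a client's posterior score is the inner product of its raw score with a sum of independent centered likelihood ratios, one for each sample. Bessel's inequality then bounds the client's whitened Fisher information by the sum of the $\chi^2$-informations between the transcript and the individual samples. This bound holds with no assumption on privacy, on the protocol, or on the rank of the Fisher information. Privacy is used only afterwards, to bound each term by convexity.
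\end{abstract}

\noindent\textbf{Keywords:} differential privacy, federated learning, van Trees inequality, Bessel's inequality, $\chi^2$-information

\section{Introduction}

Differential privacy (DP) \cite{DMNS} limits how much a published output may depend on any one record. In federated learning, the records are divided among clients who communicate in public, and each client requires this protection for everything that is ever published. A client may speak many times and consult the same records each time. A lower bound for estimation must therefore control the information in an arbitrary conversation.

Cai and Li \cite{CL} obtained such a bound under zero-concentrated DP (zCDP). Suppose client $l$ has $n_l$ samples, Fisher information $J_l$ and budget $\rho_l$. They showed that the Fisher information of the transcript $G$ splits as
\begin{equation}\label{eq:intro}
I_G=\sum_l A_l,\qquad 0\preceq A_l\preceq J_l,\qquad
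\Tr(J_l^\dagger A_l)\le(e^{2\rho_l}-1)\,n_l .
\end{equation}
Their federated van Trees inequalities follow from \eqref{eq:intro}. The first relation comes from a classical property of public communication, and the second is data processing. The third carries the cost of privacy, and it is the main subject of this paper.

\subsection{Our contributions}

We derive the third relation from Bessel's inequality. Consider a client with independent samples $\xi_1,\dots,\xi_n$, score $S$ and information $J$. Fix a transcript value $g$, and let $1+h_i(\cdot,g)$ be the density of the conditional law of $\xi_i$ given $G=g$ with respect to its marginal law. Since $S$ is a sum of centered functions of single samples,
\[
U(g):=\E[S\mid G=g]=\E[S\,H_g],\qquad H_g=\sum_{i=1}^n h_i(\xi_i,g).
\]
So $U(g)^\T J^\dagger U(g)$ is the squared length of the projection of $H_g$ onto the span of the coordinates of $S$. It is at most $\E H_g^2=\sum_i\E h_i(\xi_i,g)^2$. Averaging over $g$ gives
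\begin{equation}\label{eq:key}
\E\bigl[U(G)^\T J^\dagger U(G)\bigr]\le\sum_{i=1}^n\chi^2(P_{\xi_i,G}\,\|\,P_{\xi_i}\otimes P_G).
\end{equation}
The left side is the trace in \eqref{eq:intro}. Under $\rho$-zCDP, each term on the right is at most $e^{2\rho}-1$ because $\chi^2$ is convex.

This gives Proposition 3.1 and Theorems 3.2, 3.4 and 3.5 of \cite{CL} at full strength. Table~\ref{tab:steps} lists the steps that are replaced or removed. The theorems themselves, and the plan of splitting $I_G$ over clients before applying the van Trees inequality, are due to Cai and Li. Our contribution is the route through \eqref{eq:key}, which is also a stronger statement, since it applies to arbitrary outputs. We use no lemma from \cite{CL}, and we include the classical van Trees argument, so that only textbook facts are quoted.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\textwidth}{@{}>{\raggedright\arraybackslash}p{0.19\textwidth}>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{0.3\textwidth}@{}}
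\toprule
Step & Proof in \cite{CL} & Proof here\\
\midrule
One client
& Correlate the whitened posterior score with each sample score, compare with a resampled run, apply Jensen and Cauchy--Schwarz, recognize the unknown trace $a$ in the bound, and solve $a\le\sqrt{\kappa na}$
& Expand one square (Lemma~\ref{lem:bessel}), then use convexity (Lemma~\ref{lem:privacy})\\
Singular $J_l$
& Separate reduction to the range of $J_l$
& Not needed\\
Applying the bound inside a federation
& Condition on the other clients' data, introduce a second posterior score, and compare the two in Loewner order
& Not needed, since \eqref{eq:key} holds for every $G$\\
Orthogonality of clients
& Product formula for the posterior, by induction with disintegrated kernels
& Induction with one identity between conditional expectations (Lemma~\ref{lem:orth})\\
\bottomrule
\end{tabularx}
\caption{The two proofs of \eqref{eq:intro}. Here $\kappa=e^{2\rho}-1$.}
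\label{tab:steps}
\end{table}

\subsection{Related work}

\paragraph{Lower bounds in central DP}
The single client bound in \cite{CL} adapts an earlier central DP contraction, restated there as Lemma A.1. Like the score attack \cite{CWZ}, it follows a correlation statistic through the replacement of one sample. We also replace one sample, but only to compare two probability laws, with no score involved. Convexity bounds on the information that a private output carries about one sample are well known \cite{CY,LCZ}. Livni \cite{Livni} relates fingerprinting to the Shannon information of individual samples.

\paragraph{Lower bounds in local DP}
Barnes, Chen and \"Ozg\"ur \cite{BCO} bound the posterior score at a fixed output by Bayes' formula. They cover blackboard protocols under pure DP with one sample per user. Acharya, Canonne, Sun and Tyagi \cite{ACST} use a Bessel-type bound for orthonormal perturbations passed through a channel with one input sample. That argument is the closest antecedent of ours, and it essentially contains the case $n=1$ of \eqref{eq:key}. The same case follows from the expression of $\chi^2$-information as a sum of squared singular values \cite{Calmon}. To handle a client that processes $n$ samples jointly, we use the sum $H_g$. This is the H\'ajek projection \cite{Hajek} of the centered posterior density of the whole local dataset, whenever that density is square integrable.

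\paragraph{Lower bounds in federated DP}
We know of no proof of \eqref{eq:intro} in this generality other than that of \cite{CL}, which also surveys the work on restricted protocols. Other recent federated lower bounds appear in \cite{APP,ACC}. That public discussion keeps independent inputs conditionally independent is classical \cite{AC}. Liu, Chang and Hu \cite[Appendix C]{LCH} give a short induction for finite locally private protocols. Ours is the weak union rule for conditional independence \cite{Dawid}, and we claim no novelty for it.

\paragraph{Notation}
We use $\preceq$ for the Loewner order, $J^\dagger$ for the Moore--Penrose inverse, and $\Pi_J$ for the orthogonal projection onto the range of $J$. The law of a random element $\xi$ is $P_\xi$. We set $\chi^2(P\|Q)=\int(\mathrm dP/\mathrm dQ-1)^2\dd Q$ if $P\ll Q$, and $\chi^2(P\|Q)=\infty$ otherwise. The $\chi^2$-information between $\xi$ and $G$ is
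\[
\chi^2(\xi;G)=\chi^2(P_{\xi,G}\,\|\,P_\xi\otimes P_G).
\]

\section{Federated Learning Setup}\label{sec:setup}

We work in the model of \cite{CL}, with all spaces standard Borel. There are $m$ clients, the $l$th of which holds $X^{(l)}=(X^{(l)}_1,\dots,X^{(l)}_{n_l})$. The samples $X_i^{(l)}\sim P_{\theta,li}$ are mutually independent, $\theta\in\Theta\subseteq\R^p$, and $X$ denotes all of the data.

A protocol opens with a public record that is independent of the data. Each client draws an initial private state from this record and its own data. In every round, each client draws a public message and a new private state from its data, its previous state and the public history. The server then appends a record drawn from what is already public. These draws use independent randomness, and their kernels do not depend on $\theta$. Idle clients send null messages, as do all parties once the protocol has stopped, so adaptive schedules and stopping rules are covered. We allow finitely or countably many rounds. The transcript $G$ consists of all public items.

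A kernel into a standard Borel space can be realized as a measurable function of its input and an independent uniform variable \cite[Lemma 3.22]{Kal}. Let $Z_l$ consist of $X^{(l)}$ and all the uniform variables of client $l$, and let $Z_0$ consist of those of the server. The private state of client $l$ can be recomputed from $Z_l$ and the public history. Listing the public items one at a time, we therefore have
\begin{equation}\label{eq:protocol}
G=(Y_1,Y_2,\dots),\qquad Y_t=f_t(Z_{a_t},Y_{<t}),\qquad Z_0,\dots,Z_m\text{ independent},
\end{equation}
for each fixed $\theta$. The maps $f_t$ are measurable and free of $\theta$. The indices $a_t\in\{0,\dots,m\}$ are deterministic, because every party has a slot in every round.

\begin{definition}[zCDP federated protocol \cite{BS,CL}]
Let $Q_x$ be the law of $G$ when the protocol is run on data $x$, and let $D_\alpha$ be the R\'enyi divergence. The protocol is $\bm\rho$-zCDP, with $\bm\rho=(\rho_1,\dots,\rho_m)$, if $D_\alpha(Q_x\|Q_{x'})\le\alpha\rho_l$ for all $\alpha>1$ whenever $x$ and $x'$ differ only in one sample of client $l$.
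\end{definition}

We need only $\alpha=2$. As $\chi^2=e^{D_2}-1$, this case says that for such $x$ and $x'$,
\begin{equation}\label{eq:privacy}
\chi^2(Q_x\|Q_{x'})\le\kappa_l:=e^{2\rho_l}-1 .
\end{equation}

\section{Federated van Trees Lower Bounds}\label{sec:results}

We state the scalar results first and the matrix results second. Throughout the section, the model and the prior $\pi$ satisfy the regularity conditions of Assumption~\ref{ass:reg}, which is given with the proofs in Appendix~\ref{sec:proof}. The Fisher information of the prior is $J_\pi$. With $p_{\theta,li}$ the density of $P_{\theta,li}$, put
\begin{gather*}
S_l=\sum_{i=1}^{n_l}\nabla_\theta\log p_{\theta,li}(X_i^{(l)}),\qquad U_l=\E_\theta[S_l\mid G],\\
J_l(\theta)=\E_\theta[S_lS_l^\T],\qquad A_l(\theta)=\E_\theta[U_lU_l^\T],\qquad
I_G(\theta)=\E_\theta\Bigl[\Bigl(\sum_lU_l\Bigr)\Bigl(\sum_lU_l\Bigr)^{\!\T}\Bigr].
\end{gather*}
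In \cite{CL} it is assumed that $\sum_lU_l$ is the score of the transcript, so that $I_G$ is its Fisher information. We take the last formula as a definition and do not need that assumption.

\subsection{Scalar bound for homogeneous clients}

Suppose that all samples have the same law, with Fisher information $I_x(\theta)$, and write
\[
\Gamma(\theta)=\sum_{l=1}^m\Bigl[\kappa_ln_l^2\norm{I_x(\theta)}_{\op}\wedge n_l\Tr I_x(\theta)\Bigr].
\]

\begin{proposition}[Trace contraction; Proposition 3.1 of \cite{CL}]\label{prop:trace}
Every $\bm\rho$-zCDP protocol has $\Tr I_G(\theta)\le\Gamma(\theta)$ for all $\theta$.
\end{proposition}

\begin{theorem}[Scalar inequality; Theorem 3.2 of \cite{CL}]\label{thm:scalar}
For every $\bm\rho$-zCDP protocol and every estimator $\hat\theta=\hat\theta(G)$,
\[
\E_\pi\E_\theta\norm{\hat\theta-\theta}_2^2\ge\frac{p^2}{\int_\Theta\Gamma\dd\pi+\Tr J_\pi}.
\]
\end{theorem}

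\subsection{Matrix bound for heterogeneous clients}

We return to general laws $P_{\theta,li}$. The next statement contains Theorem 3.4 of \cite{CL}, and its first part also applies to protocols that are not private.

\begin{theorem}[Matrix contraction]\label{thm:contraction}
For every protocol and every fixed $\theta$,
\begin{equation}\label{eq:contraction}
I_G=\sum_{l=1}^mA_l,\qquad 0\preceq A_l\preceq J_l,\qquad
\Tr(J_l^\dagger A_l)\le\sum_{i=1}^{n_l}\chi^2(X_i^{(l)};G).
\end{equation}
If the protocol is $\bm\rho$-zCDP, then the last sum is at most $\kappa_ln_l$, and $A_l=J_l^{1/2}B_lJ_l^{1/2}$ for a matrix $B_l$ with
\begin{equation}\label{eq:feasible}
0\preceq B_l\preceq\Pi_{J_l},\qquad \Tr B_l\le\kappa_ln_l .
\end{equation}
\end{theorem}

\begin{theorem}[Matrix inequality; Theorem 3.5 of \cite{CL}]\label{thm:matrix}
For every $\bm\rho$-zCDP protocol and every estimator $\hat\theta=\hat\theta(G)$,
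\[
\E_\pi\E_\theta\norm{\hat\theta-\theta}_2^2\ge
\inf_{\{B_l\}}\Tr\Bigl[\Bigl(J_\pi+\int_\Theta\sum_{l=1}^mJ_l^{1/2}B_lJ_l^{1/2}\dd\pi\Bigr)^{-1}\Bigr].
\]
The infimum runs over measurable maps $\theta\mapsto B_l(\theta)$ that obey \eqref{eq:feasible}, and a singular matrix is assigned the value $+\infty$.
\end{theorem}

\subsection{Discussion}

\subsubsection{Dependence on the local sample size}
One could apply Bessel's inequality to the posterior density of the entire dataset $X^{(l)}$. The resulting bound is $\chi^2(X^{(l)};G)$, which can grow exponentially in $n_l$ under a fixed budget. However, $S_l$ is a sum of functions of single samples, so it is orthogonal to every interaction term of that density. The function $H_g$ discards those terms, and what remains has mean square at most $\kappa_ln_l$.

\subsubsection{Sharpness of the constant}
The bound $\kappa_ln_l$ is the best that \eqref{eq:privacy} allows. Take one client with $n$ samples from the full multinomial model on $k$ symbols, at the uniform distribution. With probability $\lambda$ the client publishes one of its samples, chosen at random, and otherwise it publishes a uniform symbol. Then $I_G=\lambda^2I_x$ and $J=nI_x$, so $\Tr(J^{-1}I_G)=\lambda^2(k-1)/n$.

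If $x'$ arises from $x$ by changing one sample from $a$ to $b$, then $Q_x-Q_{x'}=(\lambda/n)(\delta_a-\delta_b)$, while $Q_{x'}(a)\ge(1-\lambda)/k$ and $Q_{x'}(b)\ge\lambda/n$. Hence
\[
\chi^2(Q_x\|Q_{x'})\le\frac{\lambda^2k}{n^2(1-\lambda)}+\frac{\lambda}{n}.
\]
Given $0<c<\kappa$, put $\lambda=n\sqrt{c/k}$ and let $k\to\infty$. Then \eqref{eq:privacy} eventually holds, and the trace tends to $cn$. We make no such claim when all the R\'enyi orders in zCDP are used.

\section{Applications}

Theorems~\ref{thm:scalar}--\ref{thm:matrix} can be used unchanged in the zCDP applications of \cite[Section 4]{CL}. Since \eqref{eq:contraction} charges each sample separately, it also covers budgets that vary within a client. Suppose that changing $X_i^{(l)}$ moves the law of the transcript by at most $2\rho_{li}$ in $D_2$. Our proofs then apply with $\kappa_ln_l$ replaced by $c_l=\sum_i(e^{2\rho_{li}}-1)$.

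For example, let $X_i^{(l)}\sim\mathcal N(\theta,\sigma^2I_d)$, so that $J_l=n_l\sigma^{-2}I_d$. The prior $\prod_j\frac{15}{16}(1-\theta_j^2)^2$ on $[-1,1]^d$ has $J_\pi=10I_d$. Every estimator based on such a protocol therefore satisfies
\[
\sup_{\theta\in[-1,1]^d}\E_\theta\norm{\hat\theta-\theta}_2^2\ge\frac{d^2}{10d+\sigma^{-2}\sum_ln_l(c_l\wedge d)} .
\]

\section{Conclusion}

The contraction of Cai and Li rests on three separate facts. Independence of the samples gives \eqref{eq:key}. Privacy bounds each term on its right side. Public communication makes the clients' posterior scores orthogonal. Another constraint on the clients can be treated by replacing only the second fact, provided that it bounds the $\chi^2$-information of single samples. Approximate DP with $\delta>0$ gives no such bound, and we do not treat the extension to that setting in \cite[Appendix B]{CL}.

\appendix
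\section{Proof}\label{sec:proof}

The conditions below are parts (i)--(vi) of Assumption 1 in \cite{CL}.

\begin{assumption}[Regularity]\label{ass:reg}
The set $\Theta$ is compact with piecewise smooth boundary. The prior on $\Theta$ has a $C^1$ density $\pi$ that is zero on $\partial\Theta$, and $J_\pi=\E_\pi[\nabla\log\pi\,(\nabla\log\pi)^\T]$ is finite. Each $p_{\theta,li}$ is a density with respect to a fixed $\sigma$-finite measure and is $C^1$ in $\theta$. Its score is centered and square integrable, and $\int\norm{J_l}_{\op}\dd\pi<\infty$ for each $l$.
\end{assumption}

Until Section~\ref{sec:vt}, the parameter $\theta$ is fixed and omitted from the notation.

\subsection{Single client bound}

\begin{lemma}[Bessel bound]\label{lem:bessel}
Let $\xi_1,\dots,\xi_n$ be independent, and let $G$ be any random element on the same probability space. Let $S=\sum_is_i(\xi_i)$, where each $s_i(\xi_i)\in\R^p$ is centered and square integrable. Put $J=\E[SS^\T]$ and $U(G)=\E[S\mid G]$. Then
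\[
\E\bigl[U(G)^\T J^\dagger U(G)\bigr]\le\sum_{i=1}^n\chi^2(\xi_i;G).
\]
\end{lemma}

\begin{proof}
Assume that the right side is finite, and let $1+h_i$ be the density of $P_{\xi_i,G}$ with respect to $P_{\xi_i}\otimes P_G$. Thus $\chi^2(\xi_i;G)=\int\E[h_i(\xi_i,g)^2]\,P_G(\mathrm dg)$, where $g$ is held constant inside the expectation. For $P_G$-almost every $g$, the variable $h_i(\xi_i,g)$ is square integrable, and Bayes' formula gives
\[
\E[h_i(\xi_i,g)]=0,\qquad \E[s_i(\xi_i)\mid G=g]=\E[s_i(\xi_i)\,h_i(\xi_i,g)].
\]
Set $H_g=\sum_ih_i(\xi_i,g)$. Centered functions of different $\xi_i$ are orthogonal, so
\[
\E[S\,H_g]=U(g),\qquad \E[H_g^2]=\sum_i\E[h_i(\xi_i,g)^2].
\]
Since $J^\dagger JJ^\dagger=J^\dagger$, it follows that
\[
0\le\E\bigl[(H_g-U(g)^\T J^\dagger S)^2\bigr]=\sum_i\E[h_i(\xi_i,g)^2]-U(g)^\T J^\dagger U(g).
\]
Integrate with respect to $P_G$.
\end{proof}

The next lemma uses the joint convexity of $\chi^2$. This holds for arbitrary mixtures, because $1+\chi^2(P\|Q)$ is the supremum of the linear functionals $2\int f\dd P-\int f^2\dd Q$ over bounded measurable $f$.

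\begin{lemma}[Information about one sample]\label{lem:privacy}
Under \eqref{eq:privacy}, $\chi^2(X_i^{(l)};G)\le\kappa_l$ for all $l$ and $i$.
\end{lemma}

\begin{proof}
Let $\xi=X_i^{(l)}$, and obtain $X'$ from $X$ by replacing $\xi$ with an independent copy. Then $X'$ has the law of $X$ and is independent of $\xi$, so
\[
P_{\xi,G}=\E[\delta_\xi\otimes Q_X],\qquad P_\xi\otimes P_G=\E[\delta_\xi\otimes Q_{X'}].
\]
By convexity, $\chi^2(\xi;G)\le\E\,\chi^2(Q_X\|Q_{X'})\le\kappa_l$.
\end{proof}

\subsection{Orthogonality across clients}

Recall that $V$ and $W$ are conditionally independent given $C$ if and only if, for every bounded measurable $\varphi$, the variable $\E[\varphi(V)\mid W,C]$ is almost surely a function of $C$ \cite[Proposition 6.6]{Kal}. The relation is symmetric in $V$ and $W$.

\begin{lemma}[Orthogonality]\label{lem:orth}
For every protocol, $\E[U_lU_k^\T]=0$ whenever $l\ne k$.
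\end{lemma}

\begin{proof}
Put $V=Z_l$ and $W=(Z_j)_{j\ne l}$. We show by induction that $V$ and $W$ are conditionally independent given $Y_{\le t}$. For $t=0$ they are independent. By \eqref{eq:protocol}, $Y_t$ is a function of $(W,Y_{<t})$ or of $(V,Y_{<t})$, and by symmetry we may assume the former. Then
\[
\E[\varphi(V)\mid W,Y_{\le t}]=\E[\varphi(V)\mid W,Y_{<t}],
\]
which is a function of $Y_{<t}$ by the induction hypothesis. This completes the induction.

Hence $V$ and $W$ are conditionally independent given $G$. For an infinite transcript, this follows by martingale convergence in the identity $\E[\varphi(V)\psi(W)\mid Y_{\le t}]=\E[\varphi(V)\mid Y_{\le t}]\,\E[\psi(W)\mid Y_{\le t}]$ for bounded $\varphi,\psi$. As $S_l$ is a function of $V$ and $S_k$ is a function of $W$, we get $U_lU_k^\T=\E[S_lS_k^\T\mid G]$. Its mean is zero, since $S_l$ and $S_k$ are independent and centered.
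\end{proof}

\subsection{Proof of the contraction inequalities}

\begin{proof}[Proof of Theorem~\ref{thm:contraction}]
Lemma~\ref{lem:orth} gives $I_G=\sum_lA_l$. We have $A_l\succeq0$ and $J_l-A_l=\E[(S_l-U_l)(S_l-U_l)^\T]\succeq0$. Since $\Tr(J_l^\dagger A_l)=\E[U_l^\T J_l^\dagger U_l]$, Lemma~\ref{lem:bessel} applied to the samples of client $l$ completes \eqref{eq:contraction}. Under $\bm\rho$-zCDP, Lemma~\ref{lem:privacy} bounds the sum by $\kappa_ln_l$.

Put $B_l=(J_l^\dagger)^{1/2}A_l(J_l^\dagger)^{1/2}$. The bounds just proved give \eqref{eq:feasible}. Finally, $0\preceq A_l\preceq J_l$ forces $\ker J_l\subseteq\ker A_l$, so $J_l^{1/2}B_lJ_l^{1/2}=\Pi_{J_l}A_l\Pi_{J_l}=A_l$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trace}]
We have $\Tr A_l=\Tr(J_lB_l)\le\kappa_ln_l\norm{J_l}_{\op}$ and $\Tr A_l\le\Tr J_l$. Substitute $J_l=n_lI_x$ and sum over $l$.
\end{proof}

\subsection{Proof of the risk bounds}\label{sec:vt}

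What remains is the classical van Trees argument \cite{GL}. We integrate by parts in the likelihood of the raw data, so no smoothness of the transcript law is required.

\begin{proof}[Proof of Theorems~\ref{thm:scalar} and~\ref{thm:matrix}]
Now let $\E$ include the draw $\theta\sim\pi$, and take $U_l=\E[S_l\mid\theta,G]$. The $\sigma$-field of the transcript is countably generated, so this is a version of $\E_\theta[S_l\mid G]$ for $\pi$-almost every $\theta$. In particular, the matrices $B_l(\theta)$ above are measurable once they are reset to zero on a $\pi$-null set.

Let $\Delta=\hat\theta-\theta$. We may assume that $\E\norm{\Delta}_2^2<\infty$. Let $p_\theta$ be the density of $X$. For fixed $x$ and $a\in\R^p$, integration by parts gives
\[
\int_\Theta(a-\theta)\,\nabla_\theta\{\pi(\theta)p_\theta(x)\}^\T\dd\theta=I_p\int_\Theta\pi(\theta)p_\theta(x)\dd\theta,
\]
because $\pi$ is zero on $\partial\Theta$. In the interior of $\Theta$ the gradient equals $\pi p_\theta\,(\nabla\log\pi+\sum_lS_l)$, with both sides zero where the nonnegative function $\pi p_\theta$ vanishes. By \eqref{eq:protocol}, $\hat\theta$ is a fixed function of the data and the uniform variables. Take $a=\hat\theta$ and integrate over both. Fubini's theorem applies because $\Delta$, $\nabla\log\pi$ and the $S_l$ are square integrable, and we obtain
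\[
\E\Bigl[\Delta\Bigl(\nabla\log\pi+\sum_lS_l\Bigr)^{\!\T}\Bigr]=I_p .
\]
Since $\Delta$ is a function of $(\theta,G)$, each $S_l$ may be replaced by $U_l$. Thus $\Psi=\nabla\log\pi+\sum_lU_l$ satisfies
\[
\E[\Delta\Psi^\T]=I_p,\qquad K:=\E[\Psi\Psi^\T]=J_\pi+\int_\Theta I_G\dd\pi,
\]
where the second identity uses $\E_\theta U_l=0$. The matrix $K$ is invertible, for $\Psi^\T v=0$ almost surely implies $v=\E[\Delta\Psi^\T]v=0$. Therefore
\[
0\le\E\norm{\Delta-K^{-1}\Psi}_2^2=\E\norm{\Delta}_2^2-\Tr(K^{-1}).
\]
By Theorem~\ref{thm:contraction}, $\Tr(K^{-1})$ is one of the values in the infimum of Theorem~\ref{thm:matrix}, which proves that theorem. Theorem~\ref{thm:scalar} follows from $\Tr(K^{-1})\ge p^2/\Tr K$ and Proposition~\ref{prop:trace}.
\end{proof}

\end{document}
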